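\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Codifferentiability of the~Expectation of Nonsmooth Random Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Dolgopolik's formula for a codifferential of the expectation of a nonsmooth random integrand.
We first use the growth bounds on the codifferential of the integrand as weights of an $L^1$ space, on which measurable
selections are exactly the linear minorants of one sublinear functional. This yields existence of selections,
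compactness, and the interchange of maximum and expectation in one step. Dominated convergence then completes the proof.
No measurable selection theorem and no weak compactness criterion in $L^1$ is needed, and the previously excluded case
$p = 1$ is covered as well.
\end{abstract}

\section{Introduction}

A two-stage stochastic program can be written as the minimisation of a functional
$\I(x, y) = \E[f(x, y(\cdot), \cdot)]$ over a deterministic decision $x$ and a random decision $y \in L^p$. When $f$ is
nonsmooth, one needs to express generalised derivatives of $\I$ through those of $f$. For convex integrands such rules
go back to \cite{Strassen,Rockafellar,IoffeLevin}. Clarke and other nonconvex subdifferentials of integral functionals
are treated in \cite{Clarke,GinerPenot,Evgeniev}, quasidifferentials of expectations in \cite{Lin}, and codifferentials
of integral functionals on Sobolev spaces in \cite{D14,D21}.

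The main theorem of Dolgopolik's paper \cite[Thrm.~1]{D} states that, for $1 < p \le +\infty$, a codifferential of $\I$
is obtained by integrating measurable selections of a codifferential of $f$. The only proof we know is the original one,
which follows \cite{D14,D21}. It constructs selections by a measurable selection theorem and Filippov's theorem. It
obtains compactness from the weak compactness criterion in $L^1$, reflexivity, the Eberlein--\v{S}mulian theorem, and
Mazur's lemma. Finally, it bounds the remainder by two applications of the mean value theorem for codifferentiable
functions \cite{D18}.

Our purpose is to prove the same theorem without these results. We use the Hahn--Banach and Banach--Alaoglu theorems,
the duality $(L^1)^* = L^\infty$, and dominated convergence. The exponent $p$ only affects the choice of two weights, so
one argument serves all $1 \le p \le +\infty$.

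The ideas behind our two lemmas are classical. Lemma~\ref{lem:Selections} is a version of Strassen's disintegration
theorem \cite[Thrm.~1]{Strassen} and of the subdifferential formula for convex integral functionals
\cite{Rockafellar,IoffeLevin}. Its proof, which represents a dominated functional by a density and tests it on
indicator functions, also comes from that theory. Clarke \cite[Sect.~2.7]{Clarke} similarly reduces a nonconvex rule to
a convex one. Lemma~\ref{lem:Remainder} follows the usual proof of the mean value inequality
\cite[Sect.~8.5]{Dieudonne}. Our contribution is the observation that, in a suitably weighted $L^1$ space, these two
short arguments give the whole theorem. Both are written out in full.

Section~\ref{sect:Prelim} fixes the definitions, and Section~\ref{sect:Main} contains the theorem, its proof, and two
corollaries. Section~\ref{sect:TwoStage} is an independent comment on the applications given in \cite{D}.

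\section{Preliminaries}
\label{sect:Prelim}

For a real Banach space $X$ we identify $\R \times X^*$ with $(\R \times X)^*$. Its weak${}^*$ topology is the product
of the usual topology of $\R$ and the weak${}^*$ topology of $X^*$.

\begin{definition}[see \cite{DemyanovRubinov,D}] \label{def:Codiff}
Let $g \colon X \to \R$ and $z \in X$. Given nonempty convex weak${}^*$ compact sets
$\underline{d} g(z), \overline{d} g(z) \subset \R \times X^*$, put
\begin{gather*}
  \Phi_g(z; h) = \max_{(a, v) \in \underline{d} g(z)} \big( a + \langle v, h \rangle \big), \qquad
  \Psi_g(z; h) = \min_{(a, v) \in \overline{d} g(z)} \big( a + \langle v, h \rangle \big),
  \\
  R_g(z; h) = g(z + h) - g(z) - \Phi_g(z; h) - \Psi_g(z; h).
\end{gather*}
The pair $[\underline{d} g(z), \overline{d} g(z)]$ is a \textit{codifferential} of $g$ at $z$ if
$\Phi_g(z; 0) = \Psi_g(z; 0) = 0$ and $R_g(z; \alpha h)/\alpha \to 0$ as $\alpha \to +0$ for every $h \in X$. When such
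a pair exists, $g$ is \textit{codifferentiable} at $z$.
\end{definition}

We need two facts from functional analysis.
\begin{itemize}
\item[(F1)] Let $J$ be a sublinear functional on a normed space $V$ with $J \le \|\cdot\|$. The linear functionals
$\ell \le J$ form a convex weak${}^*$ closed subset of the unit ball of $V^*$, which is therefore weak${}^*$ compact
(Banach--Alaoglu). For each $u \in V$ one of them satisfies $\ell(u) = J(u)$ (Hahn--Banach).

\item[(F2)] If $\mu$ is a finite measure, every bounded linear functional on $L^1(\mu)$ has the form
$u \mapsto \int w u \, d\mu$ with $w \in L^\infty(\mu)$.
\end{itemize}

The support function of a nonempty compact convex set $K \subset \R^k$ is
$\sigma(K, q) = \max_{v \in K} \langle v, q \rangle$. By separation and continuity in $q$,
\begin{equation} \label{eq:Separation}
  v \in K \iff \langle v, q \rangle \le \sigma(K, q) \quad \forall q \in \mathbb{Q}^k.
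\end{equation}

Throughout, $(\Omega, \mathfrak{A}, P)$ is a probability space, and functions that agree almost surely (a.s.) are
identified. A \textit{measurable selection} of a multifunction $K(\cdot)$ is a measurable $v$ with
$v(\omega) \in K(\omega)$ a.s. A function or multifunction of $(y, \omega) \in \R^m \times \Omega$ is
\textit{Carath\'{e}odory} if it is measurable in $\omega$ and a.s. continuous in $y$. For a multifunction $F$ with
nonempty compact convex values in $\R^k$, measurability means that
$\{ \omega \mid F(y, \omega) \cap U \ne \emptyset \} \in \mathfrak{A}$ for all open $U$, and continuity refers to the
Hausdorff metric.

Substituting a measurable function into a Carath\'{e}odory function gives a measurable function, by approximation with
simple functions. If $F$ is Carath\'{e}odory, then $\sigma(F(y, \omega), q)$ is a.s. continuous in $(y, q)$ and is
measurable in $\omega$ (take $U = \{ v \mid \langle v, q \rangle > c \}$). Hence
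\begin{equation} \label{eq:Measurable}
  \sigma\big( F(y(\cdot), \cdot), u(\cdot) \big) \text{ is measurable for all measurable } y(\cdot), u(\cdot).
\end{equation}

\section{Codifferentiability of the Expectation}
\label{sect:Main}

Let $1 \le p \le +\infty$, $1/p + 1/p' = 1$, and $X = \R^d \times L^p(\Omega, \mathfrak{A}, P; \R^m)$. We regard
$z = (x, y) \in X$ as the random vector $z(\omega) = (x, y(\omega))$. Given
$f \colon \R^d \times \R^m \times \Omega \to \R$, write $f_\omega = f(\cdot, \cdot, \omega)$ and
\[
  \I(z) = \int_\Omega f(x, y(\omega), \omega) \, dP(\omega).
\]
The hypotheses are those of \cite[Assumption~1]{D}, with $p = 1$ now allowed (read $|y|^0 = 1$).

\begin{assumption} \label{as:Main}
For a.e. $\omega$ the function $f_\omega$ has a codifferential
$[\underline{d} f_\omega(x, y), \overline{d} f_\omega(x, y)]$ at every point $(x, y)$, and the following hold.
\begin{enumerate}
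\item For each $x$, the function $f_\omega(x, y)$ and the multifunctions $\underline{d} f_\omega(x, y)$,
$\overline{d} f_\omega(x, y)$ are Carath\'{e}odory in $(y, \omega)$.

\item If $p < +\infty$, then for each $N > 0$ there are $C_N > 0$ and nonnegative $\beta_N \in L^1$,
$\gamma_N \in L^{p'}$ such that, for a.e. $\omega$,
\[
  |f_\omega(x, y)|, \, |a|, \, |v_x| \le \beta_N(\omega) + C_N |y|^p, \qquad
  |v_y| \le \gamma_N(\omega) + C_N |y|^{p - 1}
\]
whenever $|x| \le N$, $y \in \R^m$, and
$(a, v_x, v_y) \in \underline{d} f_\omega(x, y) \cup \overline{d} f_\omega(x, y)$.

\item If $p = +\infty$, then for each $N > 0$ there is a nonnegative $\beta_N \in L^1$ such that, for a.e. $\omega$, the
same four quantities are at most $\beta_N(\omega)$ whenever $|x|, |y| \le N$.
\end{enumerate}
\end{assumption}

In particular, $\I$ is well defined and finite on $X$. For a random vector $v = (a, v_x, v_y)$ with $a, v_x \in L^1$ and
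$v_y \in L^{p'}$, define $\mathcal{T} v = (\E[a], x^*) \in \R \times X^*$ by
\[
  \langle x^*, (h_x, h_y) \rangle = \langle \E[v_x], h_x \rangle + \E \langle v_y, h_y \rangle
  \quad \forall (h_x, h_y) \in X.
\]

\begin{theorem} \label{thrm:Main}
Under Assumption~\ref{as:Main} the functional $\I$ is codifferentiable at every $z \in X$, with codifferential
\begin{align*}
  \underline{d} \I(z) &= \big\{ \mathcal{T} v \bigm| v \text{ is a measurable selection of }
  \omega \mapsto \underline{d} f_\omega(z(\omega)) \big\},
  \\
  \overline{d} \I(z) &= \big\{ \mathcal{T} v \bigm| v \text{ is a measurable selection of }
  \omega \mapsto \overline{d} f_\omega(z(\omega)) \big\}.
\end{align*}
\end{theorem}

For $p > 1$ this is \cite[Thrm.~1]{D}, where the second formula has the misprint $\underline{d} f$ for
$\overline{d} f$. The proof rests on two lemmas, one about the sets and one about the remainder.

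\begin{lemma} \label{lem:Selections}
Let $r_1, \ldots, r_k$ be positive integrable functions, and let $V = \prod_i L^1(r_i \, dP)$ with the norm
$\|u\| = \E \sum_i r_i |u_i|$. Suppose that $K(\omega) \subset \prod_i [-r_i(\omega), r_i(\omega)]$ is a.s. nonempty,
compact, and convex, and that $\sigma(K(\cdot), u(\cdot))$ is measurable for all $u \in V$. Then the functionals
$\ell_v(u) = \E \langle v, u \rangle$, where $v$ runs over the measurable selections of $K$, form a nonempty convex
weak${}^*$ compact set $S \subset V^*$, and
\begin{equation} \label{eq:Interchange}
  \max_{\ell \in S} \ell(u) = \E[\sigma(K, u)] \quad \forall u \in V.
\end{equation}
\end{lemma}

\begin{proof}
The functional $J(u) = \E[\sigma(K, u)]$ is sublinear and $|J(u)| \le \|u\|$. By (F1) it suffices to show that $S$ is
the set of all linear $\ell \le J$. Clearly $\ell_v \le J$ for every measurable selection $v$.

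Conversely, a linear $\ell \le J$ is bounded. By (F2), $\ell(u) = \E \langle v, u \rangle$, where $v_i = w_i r_i$ and
$w_i \in L^\infty$. For $q \in \mathbb{Q}^k$ and $u = 1_B q$, the inequality $\ell(u) \le J(u)$ reads
\[
  \int_B \langle v, q \rangle \, dP \le \int_B \sigma(K, q) \, dP \quad \forall B \in \mathfrak{A}.
\]
Thus $\langle v, q \rangle \le \sigma(K, q)$ a.s. As $\mathbb{Q}^k$ is countable, \eqref{eq:Separation} gives
$v(\omega) \in K(\omega)$ a.s., that is, $\ell \in S$.
\end{proof}

\begin{lemma} \label{lem:Remainder}
Let $g \colon \R^n \to \R$ be codifferentiable at the points $z + th$, $t \in [0, 1]$. Suppose that
$|\langle v, h \rangle| \le M$ for all such $t$ and all
$(a, v) \in \underline{d} g(z + th) \cup \overline{d} g(z + th)$. Then
\[
  |g(z + \alpha h) - g(z)| \le 2 M \alpha, \qquad |R_g(z; \alpha h)| \le 4 M \alpha \qquad \forall \alpha \in [0, 1].
\]
\end{lemma}

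\begin{proof}
As functions of $\tau \in \R$, both $\Phi_g(z + th; \tau h)$ and $\Psi_g(z + th; \tau h)$ vanish at zero and are
$M$-Lipschitz, being a maximum and a minimum of $M$-Lipschitz functions. So each is at most $M|\tau|$ in absolute value,
and the second inequality follows from the first.

Put $\varphi(t) = g(z + th)$ and take $c > 2M$. By Definition~\ref{def:Codiff} in the directions $\pm h$, for each
$t \in [0, 1]$ we have $|\varphi(t + \tau) - \varphi(t)| \le c |\tau|$ when $|\tau|$ is small enough. Hence $\varphi$ is
continuous on $[0, 1]$, and there is a largest $t \in [0, \alpha]$ with $|\varphi(t) - \varphi(0)| \le ct$. The local
estimate at this $t$ rules out $t < \alpha$. It remains to let $c \to 2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Main}]
Fix $z = (x, y)$ and $h = (h_x, h_y)$ in $X$, and put $\eta = |y| + |h_y| \in L^p$. Define the weights
\begin{align*}
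  &r = 1 + \beta_N + C_N \eta^p, \quad s = 1 + \gamma_N + C_N \eta^{p - 1}, \quad N > |x| + |h_x|,
  && \text{if } p < +\infty,
  \\
  &r = s = 1 + \beta_N, \quad N > |x| + |h_x| + \|\eta\|_\infty, && \text{if } p = +\infty.
\end{align*}
Then $r \in L^1$, $s \in L^{p'} \subset L^1$, and for a.e. $\omega$
\begin{equation} \label{eq:Envelope}
  |a|, \, |v_x| \le r(\omega), \qquad |v_y| \le s(\omega)
\end{equation}
for all $(a, v_x, v_y)$ in either set of the codifferential of $f_\omega$ at $z(\omega) + t h(\omega)$, $t \in [0, 1]$.

Let $V$ be the space from Lemma~\ref{lem:Selections} with weight $r$ on the first $1 + d$ coordinates and weight $s$ on
the last $m$. By \eqref{eq:Measurable} and \eqref{eq:Envelope}, the lemma applies to
$K(\omega) = \underline{d} f_\omega(z(\omega))$ and to $K(\omega) = \overline{d} f_\omega(z(\omega))$. The inclusion
$\R \times X \subset V$ is bounded by H\"{o}lder's inequality. Restriction of functionals from $V$ to $\R \times X$ is
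therefore a weak${}^*$ continuous linear map into $\R \times X^*$, and it sends $\ell_v$ to $\mathcal{T} v$. Hence
$\underline{d} \I(z)$ and $\overline{d} \I(z)$ are nonempty, convex, and weak${}^*$ compact.

Use \eqref{eq:Interchange} with $u = (1, \alpha h)$ for the first choice of $K$ and with $u = -(1, \alpha h)$ for the
second. This gives
\[
  \Phi_{\I}(z; \alpha h) = \E \big[ \Phi_{f_\omega}(z(\omega); \alpha h(\omega)) \big], \qquad
  \Psi_{\I}(z; \alpha h) = \E \big[ \Psi_{f_\omega}(z(\omega); \alpha h(\omega)) \big].
\]
Consequently $\Phi_{\I}(z; 0) = \Psi_{\I}(z; 0) = 0$, and
\[
  \frac{R_{\I}(z; \alpha h)}{\alpha}
  = \int_\Omega \frac{R_{f_\omega}(z(\omega); \alpha h(\omega))}{\alpha} \, dP(\omega)
  \quad \forall \alpha \in (0, 1].
\]
The integrand tends to zero a.s. as $\alpha \to +0$, since $f_\omega$ is codifferentiable. By \eqref{eq:Envelope} and
Lemma~\ref{lem:Remainder}, its absolute value is at most $4M$, where $M = r |h_x| + s |h_y| \in L^1$. By dominated
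convergence, $R_{\I}(z; \alpha h)/\alpha \to 0$.
\end{proof}

The two corollaries drawn in \cite{D} follow, now also for $p = 1$. For the first we recall a standard fact
(see \cite{DemyanovRubinov} and \cite[Lemma~1.6 and Remark~1.7]{D21}). If $g$ is codifferentiable at $z$, then it is
directionally differentiable there, and the sets
$\underline{\partial} g(z) = \{ v \mid (0, v) \in \underline{d} g(z) \}$ and
$\overline{\partial} g(z) = \{ v \mid (0, v) \in \overline{d} g(z) \}$ form a \textit{quasidifferential}, that is,
\[
  g'(z; h) = \max_{v \in \underline{\partial} g(z)} \langle v, h \rangle
  + \min_{v \in \overline{\partial} g(z)} \langle v, h \rangle .
\]

\begin{corollary}
Under Assumption~\ref{as:Main}, $\I$ has at every $z \in X$ a quasidifferential whose two sets consist of the
functionals $h \mapsto \E \langle v, h \rangle$, where $v$ is a measurable selection of
$\underline{\partial} f_\omega(z(\omega))$ and of $\overline{\partial} f_\omega(z(\omega))$, respectively. Moreover,
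$\I'(z; h) = \E[f'_\omega(z(\omega); h(\omega))]$ for all $h \in X$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thrm:Main}, the first coordinate of a selection satisfies $a \le 0$ in the first formula and $a \ge 0$
in the second. So $\E[a] = 0$ iff $a = 0$ a.s., which gives the first claim. The second follows from the first
inequality of Lemma~\ref{lem:Remainder} and dominated convergence.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:Main}, $\I$ is Lipschitz continuous on bounded subsets of $X$.
\end{corollary}

\begin{proof}
In the notation of the proof of Theorem~\ref{thrm:Main}, Lemma~\ref{lem:Remainder} gives
\[
  |\I(z + h) - \I(z)| \le 2 \E[M] \le 2 \|r\|_1 |h_x| + 2 \|s\|_{p'} \|h_y\|_p.
\]
When $z$ and $z + h$ range over a bounded set, $N$ can be kept fixed and $\|\eta\|_p$ is bounded. Hence $\|r\|_1$ and
$\|s\|_{p'}$ are bounded too.
\end{proof}

\section{A Comment on Two-Stage Stochastic Programming}
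\label{sect:TwoStage}

The second part of \cite{D} concerns the minimisation of $\I$ subject to $x \in A$ and pointwise constraints, such as
$g_i(x, y(\omega), \omega) \le 0$ a.s. We do not reprove that part, and two of its statements need further hypotheses.
Theorem~3 of the arXiv version asserts that, for large $c$, the penalty function $\I + c \, \E[\max_i \{0, g_i\}]$ has
the same global minimisers on $A \times L^p$ as the constrained problem. Theorem~4 deduces the existence of essentially
bounded Lagrange multipliers. Both conclusions fail in the following example.

\begin{example}
Take $\Omega = (0, 1)$ with Lebesgue measure, $p = 2$, $d = m = 1$, $A = \{0\}$, and
\[
  f = (y - \xi(\omega))^2, \qquad g_1 = y, \qquad \xi(\omega) = \omega^{-1/3} \in L^2 \setminus L^\infty.
\]
The hypotheses of those theorems hold. Indeed, $f$ and $g_1$ are smooth in $(x, y)$ and satisfy
Assumption~\ref{as:Main}, the sublevel sets of $\I$ in $A \times L^2$ are bounded, $\nabla_y g_1 = 1$, and $y_* = 0$ is
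the unique solution. However, the penalty function is minimised by $y_c = \max\{0, \xi - c/2\}$, which is infeasible for
every $c \ge 0$. Likewise, the equation $\nabla_y f + \lambda \nabla_y g_1 = 0$ at $y_*$ forces
$\lambda = 2\xi \notin L^\infty$.
\end{example}

The gap is in the proof of \cite[Thrm.~3]{D}, where the $L^p$ norm of a function of modulus $1_E$ is taken to be $P(E)$
instead of $P(E)^{1/p}$. It has no bearing on the codifferentiability theorem.

\section{Conclusions}

We proved the codifferential formula of \cite{D} under the original assumptions and for all $1 \le p \le +\infty$. With
the growth bounds used as weights, each set in the formula is the restriction to $\R \times X$ of the set of linear
minorants of a sublinear functional on an $L^1$ space. This gives its compactness and its support function at once. What
remains is one application of dominated convergence.

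\begin{thebibliography}{10}

\bibitem{Clarke}
F.~H. Clarke.
\newblock {\em Optimization and Nonsmooth Analysis}.
\newblock Wiley, New York, 1983.

\bibitem{DemyanovRubinov}
V.~F. Demyanov and A.~M. Rubinov.
\newblock {\em Constructive Nonsmooth Analysis}.
\newblock Peter Lang, Frankfurt am Main, 1995.

\bibitem{Dieudonne}
J.~Dieudonn\'{e}.
\newblock {\em Foundations of Modern Analysis}.
\newblock Academic Press, New York, 1960.

\bibitem{D14}
M.~V. Dolgopolik.
\newblock Nonsmooth problems of calculus of variations via codifferentiation.
\newblock {\em ESAIM: Control Optim. Calc. Var.}, 20:1153--1180, 2014.

\bibitem{D18}
M.~V. Dolgopolik.
\newblock A convergence analysis of the method of codifferential descent.
\newblock {\em Comput. Optim. Appl.}, 71:879--913, 2018.

\bibitem{D21}
M.~V. Dolgopolik.
\newblock Constrained nonsmooth problems of the calculus of variations.
\newblock {\em ESAIM: Control Optim. Calc. Var.}, 27:1--35, 2021. arXiv:2004.14061.

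\bibitem{D}
M.~V. Dolgopolik.
\newblock Codifferentials and quasidifferentials of the expectation of nonsmooth random integrands and two-stage
stochastic programming.
\newblock arXiv:2102.06677, 2021.

\bibitem{Evgeniev}
P.~Evgeniev.
\newblock Decomposability of {C}larke's subdifferential of integral functionals on {L}ebesgue spaces.
\newblock arXiv:2612.11621, 2026.

\bibitem{GinerPenot}
E.~Giner and J.-P. Penot.
\newblock Subdifferentiation of integral functionals.
\newblock {\em Math. Program.}, 168:401--431, 2018.

\bibitem{IoffeLevin}
A.~D. Ioffe and V.~L. Levin.
\newblock Subdifferentials of convex functions.
\newblock {\em Trans. Moscow Math. Soc.}, 26:1--72, 1972.

\bibitem{Lin}
S.~Lin, M.~Huang, Z.~Xia, and D.~Li.
\newblock Quasidifferentiabilities of the expectation functions of random quasidifferentiable functions.
\newblock {\em Optim.}, 2020. DOI: 10.1080/02331934.2020.1818235.

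\bibitem{Rockafellar}
R.~T. Rockafellar.
\newblock Integrals which are convex functionals, {II}.
\newblock {\em Pacific J. Math.}, 39:439--469, 1971.

\bibitem{Strassen}
V.~Strassen.
\newblock The existence of probability measures with given marginals.
\newblock {\em Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
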